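\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Rk}{\operatorname{R}}
\newcommand{\Mul}{\mathsf M}

\title[A short proof of quasilinear multiplication]{A short proof of
quasilinear multiplication in the Cayley--Dickson tower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 17-08; Secondary 68W30, 15A69}
\keywords{Cayley--Dickson algebras, fast multiplication, scalar extension,
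tensor rank}

\begin{document}

\begin{abstract}
Lemley proved that the Cayley--Dickson algebra $A_n$ of rank $N:=2^n$ over a
commutative ring $R$ has a bilinear multiplication algorithm with $O(N\log N)$
arithmetic operations and $O(N)$ auxiliary storage. The hypotheses are that $2$
and the doubling parameters are units, and that the parameters from the third
onward are squares in one module-finite commutative $R$-algebra with a linear
retraction onto $R$. This paper gives a short proof under the same hypotheses.
It rests on one identity: up to a sign and a correction computable in linear
time, the product of $A_n$ is that of a quadratic scalar extension of
$A_{n-1}$. The recursion therefore runs on the product itself, and the
imaginary parts and alternating product of the original proof are not needed.
For nonzero parameters over $\R$ or a finite field of odd characteristic, the
identity also bounds the tensor rank by $(15n-23)2^{n-2}+6$ for $n\ge2$,
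lowering the coefficient of $N\log_2N$ in Lemley's bound from $9/2$ to $15/4$.
\end{abstract}

\maketitle

\section{Introduction}

Repeated Cayley--Dickson doubling of $A_0:=\R$ yields the complex numbers, the
quaternions, the octonions, and in general an algebra $A_n$ of dimension
$N:=2^n$ \cite{Schafer,Baez}. The same doubling makes sense over any unital
commutative ring, with a parameter $\mu_k$ at the $k$th step \cite{McCrimmon}.
A product in $A_n$ is defined by four products in $A_{n-1}$, so following the
definition takes on the order of $N^2$ operations.

Earlier savings concerned fixed dimensions or constant factors; see
\cite[Section~1]{Lemley} for the history and \cite{Jain} for the octonions. For
the standard real tower, Cariow and Cariowa \cite{Cariow} compute a commutative
convolution by Walsh--Hadamard transforms and then repair the terms with the
wrong sign. About half of all terms need repair, and their method takes
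$N(N-1)/2+2$ multiplications. Lemley \cite{Lemley} obtained the bound
$O(N\log N)$, answering a MathOverflow question of Kulkov, and later applied
the same algorithm to loop algebras \cite{LemleyLoops}. No other proof of this
bound is known to the author.

Lemley's proof first replaces multiplication by a different operation. It
separates scalar and imaginary parts, shows that the imaginary elements are
closed under the alternating product $\frac12(uv-vu)$, and splits each imaginary
element again, into two smaller imaginary elements and a scalar. This gives a
doubling formula for the alternating product, which \cite{Lemley} traces to the
construction of Brown and Hopkins \cite{BrownHopkins}. That formula is evaluated
with two recursive calls, and the original product is rebuilt at the end.

The contribution of the present paper is to remove this reduction. The product
of $A_n$ is compared directly with the product of
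$A_{n-1}[\tau]/(\tau^2-\mu_n)$, where $\tau$ is a new scalar. After the
substitution $\tau\mapsto-\tau$ in the output, the two differ by two weighted
dot products and four scalar multiples of vectors
(Proposition~\ref{prop:identity}). Evaluating at $\tau=\pm\sqrt{\mu_n}$ thus
reduces a product in $A_n$ to two products in $A_{n-1}$. As in \cite{Cariow}, an
easier product is computed and then corrected, but here the correction is made
at each doubling step, where its cost is linear. This proves
\cite[Theorem~1.1]{Lemley} in full.

\begin{theorem}[Lemley]\label{thm:main}
Let $A_n$, of rank $N=2^n$ with $n\ge1$, be the Cayley--Dickson algebra with
parameters $\mu_1,\mu_2,\ldots\in R^\times$ over a unital commutative ring $R$
in which $2$ is a unit. Assume given, independently of $n$, a commutative
$R$-algebra $S$ that is finitely generated as an $R$-module, square roots
$\rho_k\in S$ of $\mu_k$ for all $k\ge3$, and an $R$-linear map
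$\pi\colon S\to R$ with $\pi(1)=1$. Then a bilinear algorithm computes $xy$ from
$x,y\in A_n$ in $O(N\log N)$ arithmetic operations in $R$, and it can be run
sequentially with $O(N)$ auxiliary elements of $R$. In particular, it makes
$O(N\log N)$ multiplications of two input-dependent quantities, each of a fixed
$R$-linear form in $x$ by a fixed $R$-linear form in $y$.
\end{theorem}

Counting the products in the correction also gives a tensor-rank bound. For
nonzero parameters over $\R$ or a finite field of odd characteristic,
Corollary~\ref{cor:rank} gives $(15n-23)2^{n-2}+6$ for $n\ge2$. This is smaller
than the bound $(36n-69)2^{n-3}+10$ of \cite[Theorem~A.5]{Lemley} throughout the
range $n\ge4$ of that bound, and it needs no computer-verified base case.

Section~\ref{sec:trace} recalls two classical identities, and
Section~\ref{sec:recursion} derives the recursion from them.
Section~\ref{sec:complexity} completes the proof of Theorem~\ref{thm:main} and
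then treats tensor rank. Sections~\ref{sec:outlook} and~\ref{sec:disclosures}
contain the outlook and disclosures. The proofs use no result from the cited
papers.

\section{Trace and pairing in the Cayley--Dickson tower}
\label{sec:trace}

Until Section~\ref{subsec:two-call}, $R$ is any unital commutative ring and the
parameters $\mu_k\in R$ are arbitrary. Put $A_0:=R$ with $\bar r:=r$, and give
$A_n:=A_{n-1}\oplus A_{n-1}$ the operations
\begin{equation}\label{eq:CD}
\overline{(a,b)}:=(\bar a,-b)\,,\qquad
(a,b)(c,d):=\bigl(ac+\mu_n\bar d\,b,\;da+b\bar c\bigr)\,.
\end{equation}
The coordinate list $x_0,\ldots,x_{N-1}$ of $x=(a,b)$ is the concatenation of
the lists of $a$ and $b$. By induction, the product is $R$-bilinear with
identity $1=(1,0)$, and conjugation negates every coordinate except $x_0$.
Identify $R$ with $R1\subseteq A_n$, and define the \emph{trace} and the
\emph{pairing} by
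\begin{equation}\label{eq:trace-pairing}
t(x):=x+\bar x=2x_0\,,\qquad
\langle x,y\rangle:=\bar xy+\bar yx\,.
\end{equation}
This pairing is twice the one used in \cite{Lemley}. The following description
of it is classical \cite{Schafer,McCrimmon}.

\begin{lemma}[The pairing is a weighted dot product]\label{lem:pairing}
On $A_0$ the pairing is $\langle x,y\rangle=2xy$, and on $A_n$ with $n\ge1$,
\begin{equation}\label{eq:pairing}
\langle(a,b),(c,d)\rangle=\langle a,c\rangle-\mu_n\langle b,d\rangle\,.
\end{equation}
Hence $\langle x,y\rangle$ lies in $R$, and it is obtained from the $N$ products
$x_jy_j$ by $O(N)$ subtractions and multiplications by constants.
\end{lemma}

\begin{proof}
For $x=(a,b)$ and $y=(c,d)$, formula \eqref{eq:CD} gives
\[
\bar xy=(\bar ac-\mu_n\bar db,\;d\bar a-b\bar c)\,,\qquad
\bar yx=(\bar ca-\mu_n\bar bd,\;b\bar c-d\bar a)\,.
\]
The sum is $(\langle a,c\rangle-\mu_n\langle b,d\rangle,\,0)$, a scalar by
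induction. Unfolding \eqref{eq:pairing} gives a binary tree with the $N$ leaves
$2x_jy_j$ and two operations at each inner node.
\end{proof}

\section{A two-call recursion for the full product}
\label{sec:recursion}

Let $n\ge1$, and let $x=(a,b)$ and $y=(c,d)$ be any elements of $A_n$. Put
\[
P:=ac+\mu_nbd\,,\qquad Q:=ad+bc\,,
\]
so that $(a+\tau b)(c+\tau d)=P+\tau Q$ for a scalar $\tau$ with
$\tau^2=\mu_n$.

\begin{proposition}[Doubling as corrected scalar extension]\label{prop:identity}
The product in $A_n$ is
\[
xy=(P,-Q)+E_n(x,y)\,,
\]
where
\begin{equation}\label{eq:correction}
E_n(x,y):=\Bigl(\mu_n\bigl(\langle b,d\rangle-t(b)d\bigr),\;
t(a)d+t(d)a+t(c)b-\langle a,d\rangle\Bigr)\,.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:trace-pairing}, every $u\in A_{n-1}$ satisfies
\[
\bar du=\langle u,d\rangle-\bar ud=ud+\langle u,d\rangle-t(u)d\,.
\]
Taking $u=b$ and $u=a$ gives the first two of the identities
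\begin{align*}
\bar db&=bd+\langle b,d\rangle-t(b)d\,,\\
da=t(d)a-\bar da&=-ad+t(a)d+t(d)a-\langle a,d\rangle\,,\\
b\bar c&=-bc+t(c)b\,,
\end{align*}
and the third follows from $\bar c=t(c)-c$. Substitute them into \eqref{eq:CD}.
\end{proof}

\subsection{The two-call formula}
\label{subsec:two-call}

Now assume the hypotheses of Theorem~\ref{thm:main}, and let $A_n^S$ be the
algebra defined by \eqref{eq:CD} over $S$, with the same parameters. Everything
above applies to $A_n^S$. For $n\ge3$ and $x=(a,b)$, $y=(c,d)$ in $A_n^S$,
\begin{equation}\label{eq:Z}
Z_\pm:=(a\pm\rho_nb)(c\pm\rho_nd)=P\pm\rho_nQ\,.
\end{equation}
The element $2\rho_n$ is a unit, because its square is $4\mu_n$. Therefore
Proposition~\ref{prop:identity} becomes
\begin{equation}\label{eq:two-call}
xy=\Bigl(\frac{Z_++Z_-}{2},\;\frac{Z_--Z_+}{2\rho_n}\Bigr)+E_n(x,y)\,.
\end{equation}

\subsection{The recursive algorithm}

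Since $Z_\pm$ are ordinary products in $A_{n-1}^S$, a single procedure suffices.

\begin{algorithm}[Multiplication over $S$]\label{alg:mul}
For $x,y\in A_n^S$, the procedure $\Mul_n(x,y)$ is as follows.
\begin{tabbing}
\qquad\=\kill
\>\textbf{if} $n\le2$, \textbf{return} $xy$, evaluated from \eqref{eq:CD};\\
\>write $x=(a,b)$ and $y=(c,d)$;\\
\>$Z_+\leftarrow\Mul_{n-1}(a+\rho_nb,\;c+\rho_nd)$;\\
\>$Z_-\leftarrow\Mul_{n-1}(a-\rho_nb,\;c-\rho_nd)$;\\
\>evaluate $E_n(x,y)$ from \eqref{eq:correction}, using \eqref{eq:pairing} for
the two pairings;\\
\>\textbf{return} the right-hand side of \eqref{eq:two-call}.
\end{tabbing}
\end{algorithm}

By \eqref{eq:two-call} and induction, $\Mul_n(x,y)=xy$.

\begin{remark}[Relation to Lemley's recursion]
Evaluation at $\pm\rho_n$ is the usual butterfly of fast Walsh--Hadamard
convolution, and \cite[Theorem~3.3]{Lemley} applies it to the alternating
product. That step, and the use of $S$ and $\pi$ below, are taken from
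\cite{Lemley}. The new step is Proposition~\ref{prop:identity}. Together with
Lemma~\ref{lem:pairing}, it replaces the involution identities, the product rule
for imaginary elements, the scalar--imaginary decomposition, and the doubled
alternating product \cite[Lemmas~2.1 and~2.3, Propositions~2.4
and~3.1]{Lemley}. Because it holds for all operands, there is no submodule for
the recursion to preserve and no final reconstruction of the product. Even the
rule $\overline{xy}=\bar y\bar x$ is not used.
\end{remark}

\section{Arithmetic complexity and tensor rank}
\label{sec:complexity}

\subsection{Arithmetic complexity and storage}

The cost model is that of \cite[Section~4.1]{Lemley}. Every addition,
subtraction, or multiplication costs one operation. The constants $\frac12$,
$\mu_k$, $\rho_k$, and $(2\rho_k)^{-1}$ up to level $n$ are given, as are a
multiplication table for generators of $S$ and the values of $\pi$ on those
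generators. These data amount to $O(n)$ elements of $R$.

A \emph{linear operation} is an addition, a subtraction, or a multiplication by
a constant. An algorithm is \emph{bilinear} if it applies linear operations to
$x$ alone and to $y$ alone, multiplies results of the first kind by results of
the second kind, and obtains its output from these products by linear
operations. The steps may be interleaved.

\begin{proposition}[Cost over $S$]\label{prop:cost}
For $n\ge1$, Algorithm~\ref{alg:mul} is bilinear over $S$, takes $O(n2^n)$
operations in $S$, and can be run with $O(2^n)$ auxiliary elements of $S$.
\end{proposition}

\begin{proof}
In the base case and in $E_n$, every input-dependent product is a coordinate of
$x$ times a coordinate of $y$, up to constant factors. The operands
$a\pm\rho_nb$ are formed linearly from $x$, the operands $c\pm\rho_nd$ from $y$,
and the output from $Z_\pm$ and $E_n(x,y)$. Bilinearity follows by induction.

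Outside its two recursive calls, $\Mul_n$ evaluates a bounded number of
pairings, sums, and scalar multiples of vectors of length $2^{n-1}$. By
Lemma~\ref{lem:pairing}, there is an absolute constant $C$ such that this takes
at most $C2^n$ operations, and such that $C2^n$ cells hold $Z_\pm$ and all the
intermediate values. Let the second recursive call reuse the workspace of the
first. The time $T(n)$ and workspace $W(n)$ then satisfy
\[
T(n)\le2T(n-1)+C2^n\,,\qquad W(n)\le W(n-1)+C2^n\qquad(n\ge3)\,.
\]
Both are bounded for $n\le2$, so $T(n)=O(n2^n)$ and $W(n)=O(2^n)$.
\end{proof}

The theorem follows by carrying out the arithmetic of $S$ in $R$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $R$-module generators $\zeta_1=1,\zeta_2,\ldots,\zeta_g$ of $S$ and
constants $\gamma_{ijh}\in R$ with
$\zeta_i\zeta_j=\sum_h\gamma_{ijh}\zeta_h$. Let a list $r\in R^g$ stand for
$\sum_ir_i\zeta_i$. Add and subtract lists entrywise, and multiply them by the
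rule
\[
(rr')_h:=\sum_{i,j}\gamma_{ijh}\,r_ir'_j\,.
\]
In each case the resulting list stands for the correct element of $S$, whether
or not lists are unique. Run Algorithm~\ref{alg:mul} on lists, entering each
input coordinate $z\in R$ as $(z,0,\ldots,0)$. The coordinatewise map
$A_n\to A_n^S$ preserves products, so the $j$th output list $r$ stands for
$(xy)_j\cdot1\in S$. Return
\[
\sum_ir_i\pi(\zeta_i)=\pi\bigl((xy)_j\cdot1\bigr)=(xy)_j\,.
\]

Since $g$ does not depend on $n$, the time and storage bounds of
Proposition~\ref{prop:cost} change only by constant factors. The linear
operations over $S$ and the final projection become linear operations over $R$.
Each input-dependent product over $S$ becomes $g^2$ products $r_ir'_j$ followed
by linear operations, where $r$ was formed linearly from $x$ alone and $r'$ from
$y$ alone. The algorithm is therefore bilinear over $R$.
\end{proof}

\subsection{Tensor rank}

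For an algebra $A$ over a field $F$, let $\Rk_F(A)$ be the tensor rank of its
multiplication, that is, the least number of input-dependent products in a
bilinear algorithm for it \cite{BCS}. The next proof uses the three-product
device of Karatsuba \cite{Karatsuba} and the one-call idea of
\cite[Corollary~3.4]{Lemley}.

\begin{corollary}[Tensor-rank bound]\label{cor:rank}
Let $F$ be a field of characteristic other than $2$, and suppose that the
parameters $\mu_1,\mu_2,\ldots\in F^\times$ all have square roots
$\rho_1,\rho_2,\ldots$ in one quadratic extension $K$ of $F$. Then
\[
\Rk_F(A_n)\le(15n-23)2^{n-2}+6\qquad(n\ge2)\,.
\]
This applies to all nonzero parameters when $F=\R$, with $K=\C$, and when
$F=\mathbb F_q$ for odd $q$, with $K=\mathbb F_{q^2}$.
\end{corollary}

\begin{proof}
The term $2b_0d_0$ cancels in $\langle b,d\rangle-t(b)d$, and
\[
a_0d_j+a_jd_0=(a_0+a_j)(d_0+d_j)-a_0d_0-a_jd_j\,.
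\]
Hence each coordinate of \eqref{eq:correction} is a linear combination of
$a_0d_0$, $b_0c_0$, and
\[
b_jd_j\,,\quad b_0d_j\,,\quad b_jc_0\,,\quad a_jd_j\,,\quad
(a_0+a_j)(d_0+d_j)\qquad(1\le j<2^{n-1})\,.
\]
These are $\varepsilon_n:=5\cdot2^{n-1}-3$ products. Over $K$, formulas
\eqref{eq:Z} and \eqref{eq:two-call} hold at every level, and
$A_1^K=K[\tau]/(\tau^2-\mu_1)\cong K\times K$. Thus $\Rk_K(A_n^K)\le s_n$, where
\[
s_1:=2\,,\qquad s_n:=2s_{n-1}+\varepsilon_n=(5n-6)2^{n-1}+3\,.
\]

Put $r_n:=\Rk_F(A_n)$. Both $A_1$ and $K$ have the form
$F[\tau]/(\tau^2-\nu)$, in which $(a+\tau b)(c+\tau d)$ is obtained from the
three products $ac$, $bd$, and $(a+b)(c+d)$. In particular, $2r_1\le3s_1$.

Let $n\ge2$ and assume $2r_{n-1}\le3s_{n-1}$. If $\rho_n\in F$, then $P$ and $Q$
are obtained from $Z_\pm\in A_{n-1}$ with $2r_{n-1}\le3s_{n-1}$ products in $F$.
If $\rho_n\notin F$, then $\{1,\rho_n\}$ is an $F$-basis of $K$, so $P$ and $Q$
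are both read off from $Z_+=P+\rho_nQ$. This takes $s_{n-1}$ products in $K$,
and hence $3s_{n-1}$ in $F$. In either case,
\[
r_n\le3s_{n-1}+\varepsilon_n=(15n-23)2^{n-2}+6\,.
\]
It follows that $2r_n\le6s_{n-1}+2\varepsilon_n\le3s_n$, which continues the
induction.
\end{proof}

The bound of \cite[Theorem~A.5]{Lemley} exceeds this one by
$(6n-23)2^{n-3}+4$, which is positive for $n\ge4$. At $N=1024$ the two values
are $37{,}258$ and $32{,}518$. For the standard real tower with $N\le16$, the
count of \cite{Cariow} remains smaller than that of Corollary~\ref{cor:rank}.

\section{Outlook and future work}
\label{sec:outlook}

Proposition~\ref{prop:identity} requires neither square roots nor division.
Computing $P$ and $Q$ from $ac$, $bd$, and $(a+b)(c+d)$ gives the recurrence
$T(n)\le3T(n-1)+O(2^n)$, so $O(N^{\log_23})$ operations suffice over every
unital commutative ring and for all parameters. The hypotheses of
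Theorem~\ref{thm:main} serve only to replace these three calls by two. Whether
$O(N\log N)$ can be reached without them is not settled here, and neither is the
question, raised in \cite{Lemley}, of reducing the logarithmic factor.

\section{Statements and disclosures}
\label{sec:disclosures}

This paper was written by a generative AI model. None of its proofs depends on a
computer calculation. Algorithm~\ref{alg:mul} has not been implemented, and no
comparison is claimed with the addition counts, running times, or rounding
errors reported in \cite{Lemley}.

\end{document}
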